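# Transfer Learning When an Unreliable Source Selects the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on a source population is often deployed before any target data exist, and outcomes are then recorded only for the cases it accepts. We ask whether its false rejections can be corrected although no rejected case is ever labelled. For a $\beta$-Hölder target regression function on $[0,1]^d$, the answer is governed by the ambiguity level $\varepsilon(\cdot)$ of Fan, Gao and Klusowski. Uniformly consistent classification is possible if and only if $\liminf_{z\to0}\varepsilon(z)/z^{1+1/\beta}=0$. When the accepted region satisfies the strong density condition, we determine the minimax excess risk for a general ambiguity level, up to logarithmic factors. For $\varepsilon(z)\asymp z^{1+\kappa}$ with $1<\kappa\beta\le d$, the rate is the sum of the fully labelled rate and a new isoperimetric term. The missing labels cost nothing in the exponent once $(d-1)(\kappa\beta-1)\ge(1+\beta)(1+2\beta)$. The optimal classifier averages labels along the rim of the accepted region. We also show that, under this sampling scheme, consistency cannot be combined with a guarantee of doing no worse than the source.

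## 1. Introduction

A prediction rule built for one population is routinely put to work on another. A lender entering a new market starts with its old scorecard, and a hospital orders confirmatory tests by a rule developed elsewhere. Data from the new population then accumulate, and transfer learning seeks to combine them with the imported rule. In these examples, however, the imported rule also decides which outcomes are recorded. Repayment is seen only for approved loans, and a diagnosis only for tested patients.

We study this situation in binary classification. Let $(X,Y)\sim Q$ be a target observation, with regression function $\eta^Q(x)=Q(Y=1\mid X=x)$. Put $m=\eta^Q-1/2$. The Bayes classifier is $f_Q^*=\mathbf 1\{m\ge0\}$, and the excess risk of a classifier $f$ is
$$
\mathcal E_Q(f)=2\,\mathbb E\big[|m(X)|\,\mathbf 1\{f(X)\ne f_Q^*(X)\}\big].
$$
A source classifier $g$ is given, and a target label is revealed only when $g(X)=1$.

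Fan, Gao and Klusowski (2025) measure the unreliability of a source by its *ambiguity level* $\varepsilon(z)$, which bounds the risk that the source incurs on $\{|m|\le z\}$. A source with small $\varepsilon(z)$ near $z=0$ may still make gross errors elsewhere. Their Transfer Around Boundary (TAB) classifier removes these errors using nearby target labels. When the source selects the labels, a wrongly rejected region contains no labels at all. Can its errors still be removed, and at what rate?

### 1.1 Related Literature

Minimax theory for classification under posterior drift was developed by Cai and Wei (2021), for identical source and target Bayes rules, and by Reeve, Cannings and Samworth (2021). Fan, Gao and Klusowski (2025) allow the Bayes rules to differ arbitrarily. Given unlimited source data and $n$ target observations, their rate is $\varepsilon(\delta_n)$ with $\delta_n=n^{-\beta/(2\beta+d)}$, up to a logarithm in the argument. Later work treats transformations of the source rule (Wang and Ning, 2025) and reweighting (Chen and Feng, 2026). In all of these papers, target labels are available throughout the target support.

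Labels censored by an earlier decision are studied as *reject inference* (Hand and Henley, 1993) and as *selective labels* (Lakkaraju et al., 2017; Liu, Molinari and Velez, 2026). A deterministic decision rule violates the overlap assumption of policy learning. Jin et al. (2022) weaken that assumption to coverage of the optimal policy, which fails here on every false rejection.

The closest results extrapolate by smoothness. Ben-Michael et al. (2021) learn policies that are safe relative to the deployed one. Yata (2021) derives minimax regret decisions under partial identification. Khan, Saveski and Ugander (2023) estimate sharp Lipschitz bounds on a policy's value at the minimax rate. The identified sets in these works do not shrink to a point, so the regret need not vanish. Outcomes near the acceptance boundary are also used in the outcome test of Becker (1957) and in off-policy evaluation by Narita et al. (2022). To our knowledge, it has not been observed that the ambiguity level can identify the Bayes rule on the whole rejected region, and the resulting rates have not been studied.

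### 1.2 Main Contribution

Our starting point is that the ambiguity level controls a surface area. A $\beta$-Hölder function needs a distance of order $z^{1/\beta}$ to rise from $z/4$ to $z/2$. If $m$ does so inside the rejected region, every point on the way is a source error of weight about $z$. A transition surface of area $S$ therefore consumes $Sz^{1+1/\beta}$ of the budget $\varepsilon(z)$. Thus
$$
\psi(z)=\frac{\varepsilon(z)}{z^{1+1/\beta}} \tag{1}
$$
bounds the area that can be hidden from view. When $\psi(z)$ is small, isoperimetry forces a large wrongly rejected region to have most of its boundary against the accepted region, where labels are available.

**Consistency.** The minimax excess risk tends to zero if and only if $\liminf_{z\to0}\psi(z)=0$ (Theorem 1). This requires no assumption on the shape of the accepted region, and the source itself may have excess risk of constant order.

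**Optimal rates.** For a regular accepted region, we give upper and lower bounds in terms of one explicit functional of $\varepsilon$ (Theorem 3). If $\varepsilon(z)\asymp z^{1+\kappa}$ and $1<\kappa\beta\le d$, the minimax rate is
$$
n^{-\frac{\beta(1+\kappa)}{2\beta+d}}+n^{-\frac{(\kappa\beta-1)(d+\beta)}{\beta(2+\kappa)(d-1)}}, \tag{2}
$$
up to logarithmic factors. It is attained without knowledge of $\kappa$. The first term is the rate with all labels observed. Corollary 1 also gives the effect of estimation error in the source classifier.

**Negative transfer.** Any procedure that is consistent over such a class with $\kappa\beta<d$ must be polynomially worse than the source on some other target (Proposition 1).

The proofs use several classical tools: Whitney cubes (Stein, 1970), the random segment argument behind Poincaré inequalities (see Cheeger and Colding, 1996), and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Carpentier et al. (2021) apply moment matching to a related one-sided contamination problem. Isoperimetric assumptions have also been used to correct pseudo-labels in self-training (Wei et al., 2021).

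### 1.3 Notation and Organization

Distances and lengths refer to the supremum norm $\|\cdot\|$, so the closed ball $B(x,r)$ is a cube. For a cube $I$, $tI$ is its concentric dilation by $t$. We write $\lambda$ for Lebesgue measure, $t_+=t\vee0$ and $t_-=(-t)\vee0$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the fixed model parameters. They do not depend on $n$, $Q$, $g$ or the function $\varepsilon$. Rate statements are for sufficiently large $n$.

Section 2 describes the model. Section 3 characterizes consistency, and Section 4 gives the optimal classifier and rates. All proofs are in the appendices.

## 2. Model

### 2.1 Problem Formulation

Let $\Omega=[0,1]^d$ with $d\ge2$. The source classifier $g:\Omega\to\{0,1\}$ is known, and $G=\{g=1\}$ is its accepted region. If $g$ was trained on source data, we condition on those data. For i.i.d. pairs $(X_i,Y_i)\sim Q$, we observe
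$$
\big(X_i,\;Y_i\,\mathbf 1\{X_i\in G\}\big),\qquad i=1,\dots,n.
$$
Excess risk is evaluated over all of $\Omega$.

**Condition 1 (Smoothness and Density).** For some $\beta\in(0,1]$ and $L>0$, we have $|m(x)-m(x')|\le L\|x-x'\|^\beta$ on $\Omega$. The marginal $Q_X$ has a density $\mu$ on $\Omega$ with values in $[\mu^-,\mu^+]$, where $0<\mu^-\le1\le\mu^+$.

**Assumption 1 (Margin).** For some $\alpha\in[0,1/\beta]$ and $C_\alpha>0$, we have $Q_X(0<|m|\le t)\le C_\alpha t^\alpha$ for all $t>0$.

This is the margin assumption used by Audibert and Tsybakov (2007). Under Condition 1, a function $m$ that changes sign cannot satisfy it with $\alpha>1/\beta$, by Lemma 1 below. Our classifiers and their analysis do not need it, but our lower bounds respect it.

### 2.2 Source Classifier Ambiguity

**Assumption 2 (Ambiguity Level).** For a given nondecreasing function $\varepsilon:(0,\infty)\to[0,\infty)$,
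$$
a_g(z):=\mathbb E\big[|m(X)|\,\mathbf 1\{g(X)\ne f_Q^*(X),\ |m(X)|\le z\}\big]\le\varepsilon(z)\qquad\text{for all }z>0.
$$

Fan, Gao and Klusowski (2025) define the ambiguity level for a source *distribution* $P$, counting also the points where its signal is correct but weak. If $P$ has ambiguity level $\varepsilon_P$ in their sense, then every classifier satisfies
$$
a_g(z)\le\varepsilon_P(z)+\xi(g). \tag{3}
$$
Here $\xi(g)$ is their signal transfer risk, the $|m|$-weighted error of $g$ on the region of strong source signal. It is zero for the source Bayes rule.

Conversely, take $\eta^P=g$ in any of our lower bound constructions. Since $|m|$ can be kept below any fixed constant there, their ambiguity integral equals $a_g$. The lower bounds therefore hold under their definition too, with $P$ known and no smoothness imposed on $\eta^P$.

Fix $c_G\in(0,8^{-d}]$. Let $\Pi_0(\varepsilon)$ be the set of pairs $(Q,g)$ that satisfy Condition 1, Assumptions 1 and 2, and $\lambda(G)\ge c_G$. For sharp rates we apply the usual strong density condition to the labelled covariates.

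**Condition 2 (Strong Density).** The set $G$ is closed and nonempty, and $\lambda(G\cap B(x,r))\ge c_Gr^d$ for all $x\in G$ and $0<r\le1$.

Let $\Pi(\varepsilon)\subset\Pi_0(\varepsilon)$ consist of the pairs that also satisfy Condition 2. For either class, the minimax risk is
$$
\mathfrak M_n(\Pi)=\inf_{\hat f}\sup_{(Q,g)\in\Pi}\mathbb E\,\mathcal E_Q(\hat f),
$$
where $\hat f$ may depend on the observations and on $g$.

### 2.3 On the Ambiguity Level

Recall $\psi$ from (1), and put $\underline\psi(z)=\inf_{0<v\le z}\psi(v)$.

**Example 1 (Gross Errors).** Suppose that $g$ errs only where $|m|\ge z_0$, for instance by excluding an entire creditworthy segment. Then $a_g(z)\le z_0^{-\kappa}z^{1+\kappa}$ for every $\kappa>0$, although $\mathcal E_Q(g)$ may be of constant order.

**Example 2 (Polynomial Ambiguity).** If $\varepsilon(z)\asymp z^{1+\kappa}$, errors are allowed at every margin and $\psi(z)\asymp z^{\kappa-1/\beta}$.

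**Example 3 (Estimated Source).** If the source in Example 2 is estimated with signal transfer risk $\zeta^{1+\kappa}$, then (3) gives $\varepsilon(z)\asymp(z\vee\zeta)^{1+\kappa}$. This also permits a slightly misplaced source boundary. For $\kappa\beta>1$, the smallest value of $\psi$ is of order $\zeta^{\kappa-1/\beta}$.

## 3. General Convergence Results

Any estimator $\tilde m$ of $m$ on the accepted region can be converted into a classifier on $\Omega$. Fix $z\in(0,1]$. Let $\mathcal M_z$ be the set of functions $m':\Omega\to[-1/2,1/2]$ that satisfy the Hölder bound in Condition 1 and
$$
\lambda\{x\in\Omega\setminus G:\ z/4<m'(x)<z\}\le\frac{4\varepsilon(z)}{\mu^-z}. \tag{4}
$$
Assumption 2 implies $m\in\mathcal M_z$. The set $\mathcal M_z$ is compact in the uniform norm, by the Arzelà–Ascoli theorem and Fatou's lemma. Let $\check m$ minimize $\int_G|m'-\tilde m|\,d\lambda$ over it.

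**Theorem 1 (Consistency).**

(a) *If $(Q,g)\in\Pi_0(\varepsilon)$, the classifier $\hat f=\mathbf 1\{\check m\ge z/2\}$ satisfies*
$$
\mathcal E_Q(\hat f)\lesssim z+\psi(z)+z^{-1-1/\beta}\int_G|\tilde m-m|\,d\lambda .
$$

(b) *For fixed $\varepsilon$, the following are equivalent:*
$$
\mathfrak M_n(\Pi_0(\varepsilon))\to0,\qquad \mathfrak M_n(\Pi(\varepsilon))\to0,\qquad \liminf_{z\to0}\frac{\varepsilon(z)}{z^{1+1/\beta}}=0 .
$$

With full labels, a source improves the rate when $\varepsilon(z)=o(z^{1+\alpha})$. In the standard case $\alpha=\beta=1$, the same condition therefore makes labels on the rejected region unnecessary for consistency.

## 4. Applications to Regular Accepted Regions

### 4.1 The Rim TAB Classifier

The estimator in Theorem 1 does not exploit the fact that evidence about a rejected region can be pooled along its whole rim. A rim of area $D^{d-1}$ and thickness $\ell$ contains about $n\ell D^{d-1}$ labels, and averaging across it creates a bias of order $\ell^\beta$. If $h$ is the usual bandwidth, with $nh^{2\beta+d}\approx1$, bias and noise balance at
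$$
\ell_h(D)=\Big(\frac{h^{2\beta+d}}{D^{d-1}}\Big)^{1/(2\beta+1)} .
$$
Note that $\ell_h(D)\le h$ for $D\ge h$.

Let $b$ be the largest power of $1/2$ not exceeding $(\log n/n)^{1/(2\beta+d)}$. Put $\delta=C_0b^\beta$, with $C_0$ a large constant. Split the sample into halves $\mathcal D_1$ and $\mathcal D_2$.

Up to boundaries, $\Omega$ is partitioned into closed dyadic cubes of two kinds. *Near cubes* have side $b$ and meet $G$. *Far cubes* have side $D\ge b$, miss $G$, and have a dyadic parent that meets $G$.

**Step I (near cubes).** On a near cube $I$, let $\hat m$ be the average of $Y_i-1/2$ over the points of $\mathcal D_1$ in $G\cap3I$, or zero if there are none. Apply the TAB rule:
$$
\hat f_{\rm rim}(x)=\begin{cases}\mathbf 1\{\hat m(x)>0\},&|\hat m(x)|>\delta,\\ g(x),&\text{otherwise.}\end{cases}
$$

**Step II (rim weights).** For a far cube $I$ of side $D$, draw $U$ uniformly from $I$ and, independently, $V$ uniformly from $G\cap5I$. Let $H$ be the first point of $G$ on the segment from $U$ to $V$. Draw $W$ uniformly from $G\cap B(H,\ell_b(D))$. Let $w_I$ be the density of $W$. It is supported on $G$ and does not depend on the data.

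**Step III (far cubes).** For a large constant $K$ and each dyadic $D\in[b,1]$, choose a threshold
$$
K\ell_b(D)^\beta\le\tau_D\le KD^\beta,\qquad\text{and put}\quad u_D=32\tau_D/\mu^- . \tag{5}
$$
For labelled points of $\mathcal D_2$, set $Z_i=Y_i-1/2$ if $|\hat m(X_i)|\le u_D+\delta$, and $Z_i=u_D\operatorname{sgn}\hat m(X_i)$ otherwise. On a far cube $I$ of side $D$, predict
$$
\hat f_{\rm rim}=\mathbf 1\{T_I>\tau_D\},\qquad T_I=\frac1{|\mathcal D_2|}\sum_{i\in\mathcal D_2:\,X_i\in G}w_I(X_i)Z_i .
$$

The truncation in $Z_i$ prevents a small part of the rim from dominating the average. The default threshold is $\tau_D=K\ell_b(D)^\beta$. It decreases with the distance from the labelled data, because a more distant cube draws on a larger rim.

### 4.2 Optimal Rate of Excess Risk

Define
$$
\Phi(D,S)=S\,\big(D\wedge S^{1/(d-1)}\big)^{1+\beta},\qquad \Psi_h(u)=\psi(u)+\frac{h^\beta}{u}\,\underline\psi(u).
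$$
The quantity $\Phi(D,S)$ is the cost of misclassifying rejected pockets of diameter at most $D$ and total surface area $S$. The quantity $\Psi_h(u)$ is the area on which a test at level $u$ can be misled. Its first term comes from transitions hidden at level $u$. Its second comes from bumps of height $h^\beta$ on an area $\underline\psi(u)$. Such bumps cannot be detected individually, but they can raise the average over a larger rim.

**Theorem 2 (Upper Bound).** *Let $C_0$, and then $K$, be sufficiently large. For any thresholds satisfying (5),*
$$
\sup_{(Q,g)\in\Pi(\varepsilon)}\mathbb E\,\mathcal E_Q(\hat f_{\rm rim})\lesssim\varepsilon(2\delta)+\sum_{D}\Big\{\varepsilon(u_D)+\Phi\big(D,\Psi_b(u_D)\big)\Big\}+\frac1n,
$$
*where the sum is over dyadic $D\in[b,1]$.*

Taking the best level at each scale, and then the worst scale, leads to
$$
S_h(D)=\inf_{\ell_h(D)^\beta\le u\le D^\beta}\Psi_h(u),\qquad \mathcal R(h)=\sup_{h\le D\le1}\Phi\big(D,S_h(D)\big).
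$$
For the matching lower bound we assume, with a fixed $c_\varepsilon>0$, that
$$
c_\varepsilon z^{1+d/\beta}\le\varepsilon(z)\le C_\alpha z^{1+\alpha},\qquad0<z\le1. \tag{6}
$$
The right inequality entails no loss under Assumption 1. The left is the analogue of the customary restriction $\alpha\beta\le d$, and excludes rates faster than the cost of a single cell.

**Theorem 3 (Minimax Rate).** *There are bandwidths $\underline h\asymp n^{-1/(2\beta+d)}$ and $\bar h\asymp(\log n/n)^{1/(2\beta+d)}$ and a constant $C$ such that, for every ambiguity level satisfying (6),*
$$
(\log n)^{-C}\,\mathcal R(\underline h)\ \lesssim\ \mathfrak M_n(\Pi(\varepsilon))\ \lesssim\ \log n\cdot\mathcal R(\bar h).
$$
*The upper bound is attained by $\hat f_{\rm rim}$ with suitable thresholds.*

If $\varepsilon(2z)\lesssim\varepsilon(z)$, the two sides differ by a power of $\log n$. Indeed, replacing $u$ by $u\vee\ell_{th}(D)^\beta$ in the infimum shows that $\mathcal R(th)\lesssim t^{C}\mathcal R(h)$ for $1\le t\le1/h$.

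The smallest scale recovers the fully labelled rate. We have $\psi(h^\beta)\le S_h(h)\le2\psi(h^\beta)$, so (6) gives
$$
\Phi\big(h,S_h(h)\big)\asymp\varepsilon(h^\beta)\gtrsim h^{d+\beta}. \tag{7}
$$
Our lower bound at this scale remains valid when all labels are observed. The scales $D>h$ account for the cost of selection.

**Corollary 1 (Polynomial Ambiguity).** *Let $1<\kappa\beta\le d$, $C_\kappa>0$ and $\zeta\in[0,1]$, and take*
$$
\varepsilon(z)=C_\alpha z^{1+\alpha}\wedge C_\kappa(z\vee\zeta)^{1+\kappa}.
$$
*Put $\theta=\kappa-1/\beta$ and $p=\theta(d+\beta)/(d-1)$. Uniformly in $\zeta$, and up to powers of $\log n$,*
$$
\mathfrak M_n(\Pi(\varepsilon))\ \asymp\ \delta_n^{1+\kappa}+n^{-\frac{p}{2+\kappa}}+\big(\delta_n\zeta^\theta\big)^{\frac p{1+\theta}}+\zeta^p .
$$
*For $\zeta=0$ this is (2), and the default thresholds attain it simultaneously for all $\kappa$.*

The first term in (2) dominates exactly when $\kappa\beta=d$ or
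$$
(d-1)(\kappa\beta-1)\ge(1+\beta)(1+2\beta).
$$
The table gives the exponent $r$ in the rate $n^{-r}$ for $\alpha=\beta=1$, $\kappa=2$ and $\zeta=0$.

| $d$ | All labels, no source | Selected labels, with source | All labels, with source |
|---|---|---|---|
| 3 | 2/5 | 1/2 | 3/5 |
| 5 | 2/7 | 3/8 | 3/7 |
| 7 | 2/9 | 1/3 | 1/3 |
| 10 | 1/6 | 1/4 | 1/4 |

In each row, the source together with its censored sample gives a faster rate than a complete target sample alone.

### 4.3 Negative Transfer

With full labels, TAB corrects the source only where local data show it to be wrong. Here the ambiguity level serves as an identifying assumption, and relying on it has a price.

**Proposition 1.** *Let $1<\kappa\beta<d$, so that $p<1+\kappa$. For every sufficiently small $u>0$, there are a classifier $g$ and targets $Q_0,Q_1$ satisfying Conditions 1 and 2 and Assumption 1, such that:*

1. *the observed data have the same law under $Q_0$ and $Q_1$;*
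2. *$a_g(z)\le z^{1+\kappa}$ for all $z$ under $Q_1$, and $\mathcal E_{Q_0}(g)\le u^{1+\kappa}$;*
3. *$\mathcal E_{Q_0}(f)+\mathcal E_{Q_1}(f)\gtrsim u^p$ for every classifier $f$.*

A procedure that is consistent at $Q_1$ thus has limiting risk at least of order $u^p$ at $Q_0$. Leaving the source unchanged would have cost at most $u^{1+\kappa}$.

## 5. Conclusion

The ambiguity level determines whether a source classifier can be repaired from the labels that it selects. The critical order is $z^{1+1/\beta}$. Below it, continuity makes gross errors visible on the rim of the accepted region, and averaging along that rim is minimax optimal up to logarithmic factors.

Several questions remain. We have not optimized the logarithms. For irregular accepted regions we know when consistency is possible, but not the sharp rate. Outside the polynomial family with $\zeta=0$, our optimal thresholds depend on $\varepsilon$. It would also be useful to treat smoothness $\beta>1$, and sequential deployment in which each corrected rule selects the next batch of labels.

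## Appendix A. Proofs of General Convergence Results

**Lemma 1 (Isoperimetry).** *Let $\phi$ be $\beta$-Hölder with constant $L'$ on a cube $I$, and let $s<t$. With all sets taken inside $I$,*
$$
\big\{\lambda(\phi\le s)\wedge\lambda(\phi\ge t)\big\}^{(d-1)/d}\le C_d\Big(\frac{L'}{t-s}\Big)^{1/\beta}\lambda(s<\phi<t).
$$

*Proof.* We may assume that both sets on the left are nonempty. Their distance is at least $r=((t-s)/L')^{1/\beta}$. The Lipschitz function $\chi(x)=1\wedge r^{-1}\operatorname{dist}(x,\{\phi\le s\})$ equals $0$ on the first set and $1$ on the second. Its gradient vanishes almost everywhere on both and is $O(1/r)$ elsewhere. Apply the Sobolev–Poincaré inequality on a cube,
$$
\inf_{c\in\mathbb R}\|\chi-c\|_{L^{d/(d-1)}(I)}\le C_d\|\nabla\chi\|_{L^1(I)},
$$
and note that, for any $c$, we have $|\chi-c|\ge1/2$ on one of the two sets. ∎

*Proof of Theorem 1(a).* Put $\phi=|(m_+\wedge z)-(\check m_+\wedge z)|$, which has Hölder constant $2L$. Since $m\in\mathcal M_z$,
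$$
\Delta:=\int_G|m-\check m|\,d\lambda\le2\int_G|m-\tilde m|\,d\lambda .
$$
If $\hat f(x)\ne f_Q^*(x)$ and $|m(x)|\ge z$, then $\phi(x)\ge z/2$. Hence
$$
\mathcal E_Q(\hat f)\le2z+\mu^+\lambda(\phi\ge z/2).
$$

Wherever $z/4<\phi<z/2$, at least one of $m$ and $\check m$ lies in $(z/4,z)$. Using (4) outside $G$ and Markov's inequality on $G$, we get
$$
\lambda(z/4<\phi<z/2)\le\frac{8\varepsilon(z)}{\mu^-z}+\frac{4\Delta}z .
$$
If $\Delta\le c_Gz/8$, then $\lambda(\phi\le z/4)\ge c_G/2$, and Lemma 1 gives
$$
\lambda(\phi\ge z/2)\lesssim\psi(z)+\Delta z^{-1-1/\beta}.
$$
If $\Delta>c_Gz/8$, this inequality is trivial. ∎

*Proof of sufficiency in Theorem 1(b).* Let $\tilde m$ be the histogram estimator based on the labelled points, with cells of side $h\asymp n^{-1/(2\beta+d)}$ and value zero on empty cells. Consider a cell $I$ with $N_I$ labelled points and $\pi_I=Q_X(I\cap G)>0$. The expected absolute error on it is at most
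$$
Lh^\beta+\mathbb E(N_I+1)^{-1/2}\le Lh^\beta+(n\pi_I)^{-1/2}.
$$
Multiply by $\pi_I$, sum, and apply the Cauchy–Schwarz inequality. This gives $\mathbb E\int_G|\tilde m-m|\,d\lambda\lesssim\delta_n$ for every $G$. Part (a) now yields $\limsup_n\mathfrak M_n(\Pi_0(\varepsilon))\lesssim z+\psi(z)$ for each $z\in(0,1]$, which proves sufficiency. Necessity is proved in Appendix C.3. ∎

## Appendix B. Proofs of the Upper Bounds

Put $q=(d+\beta)/(d-1)$. In the next two lemmas, $I$ is a far cube of side $D$, $\ell=\ell_b(D)$, and $U,V,H,W$ are as in Step II.

### B.1 Geometry of the Rim

**Lemma 2.** *For every Borel set $A$,*
$$
\mathbb E\,\mathrm{length}([U,V]\cap A)\lesssim D^{1-d}\lambda(A\cap5I).
$$
*Moreover, $\|w_I\|_\infty\lesssim(\ell D^{d-1})^{-1}$.*

*Proof.* The parent of $I$ contains a point $x_0\in G$, and $B(x_0,D)\subset5I$. Thus $\lambda(G\cap5I)\ge c_GD^d$. For each $t\in[0,1]$, one of $t$ and $1-t$ is at least $1/2$. Therefore $(1-t)U+tV$ has density at most $2^d/(c_GD^d)$, supported in $5I$. Integrating over $t$ and using $\|U-V\|\le5D$ proves the first claim.

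If $\|H-y\|\le\ell$, then either $U\in B(y,2\ell)$ or the segment has length at least $\ell$ inside $B(y,2\ell)$. By the first claim and Markov's inequality,
$$
\mathbb P(\|H-y\|\le\ell)\lesssim(\ell/D)^d+(\ell/D)^{d-1}\lesssim(\ell/D)^{d-1}.
$$
Finally, Condition 2 gives $w_I(y)\le\mathbb P(\|H-y\|\le\ell)/(c_G\ell^d)$. ∎

For $z>0$, define
$$
A_z=\{x\in\Omega\setminus G:\ z/4<m(x)<z/2\},\qquad\sigma_I(z)=z^{-1/\beta}\lambda(A_z\cap5I).
$$
The cubes $5I$ of a given size have bounded overlap, so (4) gives
$$
\sum_{I\text{ far, of side }D}\sigma_I(z)\lesssim\psi(z). \tag{8}
$$
Call $I$ *high at level $z$* if $\lambda(I\cap\{m\ge z/2\})\ge\lambda(I\cap\{m\le z/4\})$, and *low at level $z$* otherwise.

**Lemma 3.** *Let $z\le32KD^\beta/\mu^-$ and $\sigma=\sigma_I(z)$. If $I$ is high at level $z$, then*
$$
\mathbb P\{m(H)\le z/4\}\lesssim\sigma D^{1-d},\qquad\int_Im_-\,d\lambda\lesssim\sigma^q .
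$$
*If $I$ is low at level $z$, then*
$$
\mathbb P\{m(H)\ge z/2\}\lesssim\sigma D^{1-d},\qquad\int_I(m-z/2)_+\,d\lambda\lesssim\sigma^q .
$$

*Proof.* Let $M$ be the smaller of the two sets in the definition, taking $I\cap\{m\le z/4\}$ in a tie, and let $M'$ be the other. Lemma 1 gives $\lambda(M)^{(d-1)/d}\lesssim\sigma$, and hence $\lambda(M)\lesssim\sigma D$. Also $\lambda(A_z\cap I)\le\sigma z^{1/\beta}\lesssim\sigma D$. Therefore $\mathbb P(U\notin M')\lesssim\sigma D^{1-d}$.

Suppose that $U\in M'$ and that the stated event for $m(H)$ occurs. Then $m$ crosses the interval $(z/4,z/2)$ along $[U,H]$. Since $[U,H)$ misses $G$, the segment has length at least $(z/4L)^{1/\beta}$ in $A_z$. By Lemma 2 and Markov's inequality, this has probability $\lesssim\sigma D^{1-d}$.

In each case, the integrand is Hölder and vanishes on $I\setminus M$. We have $\lambda(M)\le D^d/2$, and $\lambda(I\cap B(x,r))\ge r^d$ for $x\in I$ and $r\le D$. Every point of $M$ is therefore within distance $\lambda(M)^{1/d}$ of $I\setminus M$. The integral is at most $L\lambda(M)^{1+\beta/d}\lesssim\sigma^q$. ∎

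### B.2 Proof of Theorem 2

**Concentration.** For a near cube $I$, Condition 2 gives $Q_X(G\cap3I)\ge\mu^-c_Gb^d$. By the Chernoff and Hoeffding inequalities and a union bound, with probability $1-O(1/n)$,
$$
|\hat m-m|\le L(3b)^\beta+C\sqrt{\frac{\log n}{nb^d}}\le\delta\quad\text{on all near cubes},
$$
provided $C_0$ is large. Condition on such a sample $\mathcal D_1$.

Fix a scale $D$. Write $\tau=\tau_D$, $u=u_D$, $\ell=\ell_b(D)$ and $\Gamma=u+2\delta$. For $x\in G$, the function $\bar m(x)=\mathbb E(Z_i\mid X_i=x)$ has the same sign as $m(x)$, and
$$
|m|\wedge u\le|\bar m|\le|m|\wedge\Gamma. \tag{9}
$$
The mean of $T_I$ is $t_I=\mathbb E[\mu(W)\bar m(W)]$. By Lemma 2, the summands of $T_I$ and their variances are $O((\ell D^{d-1})^{-1})$. Moreover, $\log n/(n\ell D^{d-1})\asymp\ell^{2\beta}$.

Bernstein's inequality therefore gives $|T_I-t_I|\le C\ell^\beta$ simultaneously for all far cubes of all sizes, with probability $1-O(1/n)$. This $C$ does not depend on $K$. Choose $K$ so that, on this event,
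$$
|T_I-t_I|\le\tau/4,\qquad\mu^+L\ell^\beta\le\tau/8. \tag{10}
$$
The exceptional events contribute $O(1/n)$ to the risk. We work on their complement.

**Near cubes.** If $|\hat m|>\delta$, the predicted sign is correct. Otherwise $|m|\le2\delta$ and the classifier follows $g$. The total contribution is at most $2\varepsilon(2\delta)$.

**Decisions on far cubes.** Fix any $0<v\le\tau/(4\mu^+)$ and put
$$
s_I=\sigma_I(u)+\frac\Gamma u\,\sigma_I(v).
$$
Call $I$ *clean* if $s_I\le c_1D^{d-1}$, where $c_1$ is a small constant.

Suppose that $I$ is clean and low at level $v$. We have $|m(W)-m(H)|\le L\ell^\beta$ and $\Gamma\sigma_I(v)D^{1-d}\le c_1u$. Lemma 3, (9) and (10) give
$$
t_I\le\mu^+\big(v/2+L\ell^\beta+Cc_1u\big)\le\tau/8+\tau/8+\tau/4 .
$$
Thus the prediction is $0$.

Suppose next that $I$ is clean and high at level $u$. Then it is also high at level $v$. Otherwise the events $\{m(H)\le u/4\}$ and $\{m(H)\ge v/2\}$ would each have probability $O(c_1)$, although one of them always occurs.

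With probability at least $1/2$, we have $m(W)\ge u/4-L\ell^\beta\ge u/8$. Lemma 3 at level $v$ also gives $\mathbb E\,\bar m_-(W)\le L\ell^\beta+Cc_1u$. Hence
$$
t_I\ge\mu^-u/16-\mu^+\big(L\ell^\beta+Cc_1u\big)\ge2\tau-3\tau/8,
$$
and the prediction is $1$.

**Loss on far cubes.** If a clean cube is assigned $1$, it is high at level $v$. By Lemma 3, its loss is $\lesssim s_I^q$. If it is assigned $0$, it is low at level $u$. The inequality
$$
m_+\le m\,\mathbf 1\{0<m\le u\}+2(m-u/2)_+
$$
then bounds its loss by a constant times $\int_Im\,\mathbf 1\{0<m\le u\}\,dQ_X+s_I^q$.

Now let $I$ be a cube that is not clean. If $|m|\ge u$ throughout the connected set $7I\cap\Omega$, then $m$ has constant sign there. In that case $t_I$ has the same sign and $|t_I|\ge\mu^-u=32\tau$, so the prediction is correct. Otherwise $|m|\le u+L(7D)^\beta\lesssim D^\beta$ on $I$, and the loss is $\lesssim D^{d+\beta}=(D^{d-1})^q$.

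The total loss at scale $D$ is therefore at most a constant times
$$
\varepsilon(u)+\sum_I\big(s_I\wedge D^{d-1}\big)^q .
$$
By (8), $\sum_Is_I\lesssim S:=\psi(u)+(\Gamma/u)\psi(v)$. Hence the last sum is
$$
\lesssim S\,(S\wedge D^{d-1})^{q-1}=\Phi(D,S).
$$

It remains to optimize over $v\le u/C_1$, where $C_1=128\mu^+/\mu^-$. Monotonicity of $\varepsilon$ gives $\psi(v/C_1)\le C_1^{1+1/\beta}\psi(v)$, so the infimum of $\psi$ over this range is $\lesssim\underline\psi(u)$. Since $\Gamma/u=1+2\delta/u$, we obtain $\inf_vS\lesssim\Psi_b(u)$. Summing over $D$ completes the proof. ∎

### B.3 Proof of the Upper Bound in Theorem 3

Let $K_1=(32K/\mu^-)^{1/\beta}$ and $\bar h=K_1b$, with $K$ large enough that $\bar h^\beta\ge2\delta$. By (5) and homogeneity of $\ell$, the level $u_D$ may be chosen anywhere in $[\ell_{\bar h}(K_1D)^\beta,(K_1D)^\beta]$. This interval contains the one defining $S_{\bar h}(D')$, where $D'=K_1D\wedge1$.

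Choose $u_D$ in the latter interval with $\Psi_{\bar h}(u_D)\le2S_{\bar h}(D')$. Then $\Phi(D,\Psi_b(u_D))\lesssim\mathcal R(\bar h)$. We also have $u_D^{1/\beta}\le D'$, and (6) gives $u_D^{1/\beta}\lesssim\psi(u_D)^{1/(d-1)}$. Therefore
$$
\varepsilon(u_D)=\psi(u_D)\big(u_D^{1/\beta}\big)^{1+\beta}\lesssim\Phi\big(D',S_{\bar h}(D')\big)\le\mathcal R(\bar h).
$$
By (7), $\varepsilon(2\delta)+1/n\lesssim\mathcal R(\bar h)$. There are $O(\log n)$ scales, so Theorem 2 gives the result. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Rejected Pockets and Matching Moments

Throughout, $Q_X$ is uniform. Given disjoint cubes $B(x_j,3\rho)\subset\Omega$, $j=1,\dots,k$, define
$$
r_j(x)=\rho-\|x-x_j\|,\qquad G=\Omega\setminus\bigcup_j\{r_j>0\}.
$$
We call $\{r_j>0\}$ the $j$th *pocket* and $B(x_j,\rho/2)$ its *core*.

To verify Condition 2, let $x\in G$. If $r\le\rho$ and $B(x,r)$ meets a pocket, then it lies in the corresponding tripled cube, and at least half of it is in $G$. Thus $\lambda(G\cap B(x,r))\ge r^d$ for all $r\le\rho$. This also settles $r\le8\rho$. If $r>8\rho$, each pocket meeting $B(x,r/2)$ has its tripled cube inside $B(x,r)$. Hence $\lambda(G\cap B(x,r))\ge\frac12(r/2)^d\ge c_Gr^d$.

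Every function $m$ below is a sum of terms whose supports have bounded overlap and whose Hölder constants and absolute values are at most $4L_0$. Fix $L_0\in(0,1]$, depending only on $L$ and $d$, so that Condition 1 holds and $|m|\le1/4$.

We use the following form of Assouad's argument. Consider a prior on $m$ that includes a uniform $\omega\in\{0,1\}^k$, and suppose that:

- on the $j$th core, the Bayes label is $\omega_j$ and $|m|\gtrsim\rho^\beta$;
- the laws of the data given $\omega_j=0$ and $\omega_j=1$ are within total variation $1/2$;
- $(Q,g)\in\Pi(\varepsilon)$ with prior probability at least $9/10$.

For any classifier, the misclassified fraction of the cores has expectation at least $1/4$. Restricting to the event $(Q,g)\in\Pi(\varepsilon)$ removes at most $1/10$. Consequently,
$$
\mathfrak M_n(\Pi(\varepsilon))\gtrsim k\rho^{d+\beta}. \tag{11}
$$

**Lemma 4.** *Let $N\ge1$, $0<t\le A$ and $a_0=A/(4N^2)$. There are probability measures $\nu_1$ on $[t,A]$ and $\nu_0$ on $\{0\}\cup[a_0,A]$ with the same first $N$ moments and with $\nu_0([a_0,A])\le t/a_0$.*

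*Proof.* If $t\ge a_0$, take both to be the point mass at $t$. Suppose $t<a_0$. For a polynomial $P$ of degree at most $N$, Markov's polynomial inequality states that
$$
\sup_{[0,A]}|P'|\le\frac{2N^2}{A}\sup_{[0,A]}|P| .
$$
It implies $\sup_{[0,A]}|P|\le2\sup_{[a_0,A]}|P|$, and then $|P(t)-P(0)|\le(t/a_0)\sup_{[a_0,A]}|P|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi=\chi^+-\chi^-$ on $[a_0,A]$, of total variation at most $t/a_0$, with $\int P\,d\chi=P(t)-P(0)$ for all such $P$. Taking $P=1$ shows that $\chi^+$ and $\chi^-$ have equal mass. Add a unit mass at $t$ to $\chi^-$, add a unit mass at $0$ to $\chi^+$, and normalize. ∎

### C.2 Proof of the Lower Bound in Theorem 3

Let $h=\underline h=c_2n^{-1/(2\beta+d)}$, with $c_2$ small. Fix $D\in[h,1]$ and write
$$
S=S_h(D),\qquad\ell=\ell_h(D),\qquad A=L_0h^\beta,\qquad N=\lceil2\log_2n\rceil .
$$
It suffices to prove $\mathfrak M_n(\Pi(\varepsilon))\gtrsim N^{-C}\Phi(D,S)$, uniformly in $D$. Define
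$$
\mathcal Z=\{z\in[\ell^\beta,D^\beta]:\ \psi(z)<L_0S/32\}.
$$
For $z\in\mathcal Z$, the definition of $S$ and the inequality $\underline\psi\le\psi$ give
$$
\underline\psi(z)\ge\frac{Sz}{2h^\beta},\qquad z\le A/16. \tag{12}
$$
In particular, $\mathcal Z$ is empty when $D=h$.

For a small constant $c_3$, set $\Sigma=c_3S$ if $\mathcal Z$ is empty, and $\Sigma=c_3SN^{-2-2/\beta}$ otherwise. Put
$$
\rho=D\wedge\Sigma^{1/(d-1)},\qquad k=\lfloor\Sigma/\rho^{d-1}\rfloor\ge1,\qquad R=\rho\vee h.
$$
Then
$$
k\rho^{d+\beta}\ge\tfrac12\Phi(D,\Sigma)\ge\tfrac12(\Sigma/S)^q\,\Phi(D,S). \tag{13}
$$
It is therefore enough to establish (11).

By (6), $S\le2\psi(D^\beta)\le2C_\alpha D^{\alpha\beta-1}$. If $\rho<h$, then $k=1$. These two facts imply
$$
kR^{d}\le kR^{d-\alpha\beta}\le2C_\alpha c_3\vee h. \tag{14}
$$
For small $c_3$ and large $n$, we can thus choose centres such that the cubes $B(x_j,(3+L_0^{-1/\beta})R)$ are disjoint and lie in $\Omega$. Below, constants $C$ do not depend on $c_2$ or $c_3$.

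**Case I: $\mathcal Z$ is empty.** Let $w=L_0^{-1/\beta}\ell$ and
$$
m=L_0\sum_{j:\,\omega_j=1}(r_j+w)_+^\beta-L_0\sum_{j:\,\omega_j=0}(r_j)_+^\beta .
$$
The requirement on the cores clearly holds.

*Margin.* The set $\{0<|m|\le t\}$ is a union of $k$ shells, with total volume at most
$$
CkR^{d-1}(t^{1/\beta}\wedge R)\le CkR^{d-\alpha\beta}t^\alpha. \tag{15}
$$
By (14), this is at most $C_\alpha t^\alpha/2$.

*Ambiguity level.* The source incurs loss only in pockets with $\omega_j=1$. There $m>\ell^\beta$, $m\ge L_0r_j^\beta$ and $m\le CD^\beta$. Hence
$$
a_g(z)\le C\Sigma\,(z\wedge D^\beta)^{1+1/\beta}\,\mathbf 1\{z>\ell^\beta\}. \tag{16}
$$
Since $\psi\ge L_0S/32$ on $[\ell^\beta,D^\beta]$, this is at most $\varepsilon(z\wedge D^\beta)\le\varepsilon(z)$ for small $c_3$.

*Indistinguishability.* Changing $\omega_j$ changes $m$ on $G$ by at most $\ell^\beta$, on a shell of volume at most $C\ell D^{d-1}$. The Kullback–Leibler divergence is at most
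$$
Cn\ell^{2\beta+1}D^{d-1}=Cc_2^{2\beta+d}.
$$
Pinsker's inequality now gives (11). For $D=h$, the same divergence bound holds with all labels observed, since the entire change is $O(h^\beta)$ on a set of volume $O(h^d)$.

**Case II: $\mathcal Z$ is nonempty.** If $\rho<h$, then $k\rho^{d+\beta}\le h^{d+\beta}$, and (11) follows from (7) and Case I at scale $h$. Assume that $\rho\ge h$.

Let $u=\sup\mathcal Z$, so that $u\le A/16$. We have
$$
\psi(z)\ge\frac{L_0S}{32}\quad(u<z\le D^\beta),\qquad\psi(z)\ge\frac{Su}{2h^\beta}\quad(0<z\le D^\beta). \tag{17}
$$
The first bound follows from the definition of $u$. The second follows from (12) if $z<u$ or $z=u\in\mathcal Z$. For the remaining $z$, it follows from $\psi(z)\ge L_0S/32$ and $u\le A/16$.

On the boundary of each pocket, choose a maximal $h/16$-separated set $\{y_{ji}\}_i$, with $J\le C(\rho/h)^{d-1}$ points. Define
$$
\phi_{ji}(x)=\big(1-4\|x-y_{ji}\|/h\big)_+^\beta .
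$$
These bumps have bounded overlap and vanish where $|r_j|\ge\rho/4$. Where $|r_j|\le h/16$, at least one of them is at least $1/2$.

Apply Lemma 4 with $t=2u$. Given $\omega$, draw independent heights $t_{ji}\sim\nu_{\omega_j}$, and set
$$
m=\sum_{j,i}t_{ji}\phi_{ji}+L_0\sum_j\big(\rho-|r_j+\rho|\big)_+^\beta+L_0\sum_{j:\,\omega_j=1}(r_j)_+^\beta-L_0\sum_{j:\,\omega_j=0}(r_j-\rho/4)_+^\beta .
$$
The second sum is a fixed ridge just outside each pocket, included for the margin assumption. The last two sums vanish on $G$, so $m\ge0$ there. The requirement on the cores again holds.

Let $F$ be the part of the pockets with $\omega_j=0$ on which $m>0$. By Markov's inequality, with prior probability at least $9/10$, these pockets carry at most $20kJu/a_0$ bumps of nonzero height. We verify membership in $\Pi(\varepsilon)$ on this event.

On $F$, the function $m$ equals the sum of the bumps, so $m\le Ch^\beta$. If $x\in F$ and $m(x)\le z$, then $0<t_{ji}\phi_{ji}(x)\le z\wedge h^\beta$ for some bump. Nonzero heights are at least $a_0$, so this confines $x$ to a shell of volume at most $Ch^{d-1}N^{2/\beta}(z\wedge h^\beta)^{1/\beta}$. Summing over the nonzero bumps gives
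$$
\lambda(F\cap\{m\le z\})\le Cc_3\,\frac{Su}{h^\beta}\,(z\wedge h^\beta)^{1/\beta}. \tag{18}
$$

*Ambiguity level.* By (17) and (18), $F$ contributes at most $\varepsilon(z)/2$ to $a_g(z)$. In a pocket with $\omega_j=1$ we have $m>u$. Indeed, the bumps give this where $0<r_j\le h/16$, and $L_0r_j^\beta>A/16\ge u$ further inside. These pockets therefore satisfy (16) with $\mathbf 1\{z>u\}$ in place of $\mathbf 1\{z>\ell^\beta\}$. By (17), they also contribute at most $\varepsilon(z)/2$. The source incurs no other loss.

*Margin.* Outside $F$, wherever $m\ne0$, its absolute value is at least that of the ridge or pocket term at that point. Thus (15) applies. On $F$, (18) bounds the volume of $\{m\le t\}$ by
$$
Cc_3S\,(t^{1/\beta}\wedge D)\le Cc_3SD^{1-\alpha\beta}t^\alpha\le C_\alpha t^\alpha/2 .
$$

*Indistinguishability.* The data depend on $\omega_j$ only through the heights $(t_{ji})_i$. Change their laws from $\nu_0$ to $\nu_1$ one at a time, conditioning on all other heights.

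Consider one bump $\phi$. Let $\eta_0\in[1/4,3/4]$ be the regression function on $G$ when its height is zero, and let $\mathbb E_0$ be the corresponding expectation. The likelihood ratio of height $s$ to height zero is
$$
\prod_{l=1}^n(1+s\Lambda_l)=\sum_{r=0}^ns^re_r(\Lambda),\qquad\Lambda_l=\mathbf 1_G(X_l)\,\phi(X_l)\,\frac{Y_l-\eta_0(X_l)}{\eta_0(X_l)(1-\eta_0(X_l))},
$$
where $e_r$ is the $r$th elementary symmetric polynomial.

Under $\mathbb E_0$, the $\Lambda_l$ are independent and centred, with $\mathbb E_0\Lambda_l^2\le2h^d$. The $e_r(\Lambda)$ are therefore orthogonal, and $\mathbb E_0e_r(\Lambda)^2\le(2nh^d)^r$. The moments of $\nu_0$ and $\nu_1$ agree up to order $N$ and differ by at most $A^r$ at order $r$. The squared $L^2$ distance between the two mixed likelihood ratios is thus at most
$$
\sum_{r>N}(2nh^dA^2)^r\le\sum_{r>N}\big(2c_2^{2\beta+d}\big)^r\le4^{-N}.
$$
Each change costs at most $2^{-N}\le n^{-2}$ in total variation. There are $J\le Ch^{1-d}=o(n)$ changes, so the total is below $1/2$.

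This proves (11). Combining it with (13) and taking the supremum over $D$ completes the proof of Theorem 3. ∎

### C.3 Proofs of Necessity in Theorem 1(b) and of Proposition 1

Both proofs use one pocket at the centre of $\Omega$, with $r=r_1$. In both, Assumption 1 holds for small $\rho$ by the calculation in (15).

*Necessity in Theorem 1(b).* If $\liminf_{z\to0}\psi(z)>0$, monotonicity of $\varepsilon$ gives $\inf_{0<z\le1}\psi(z)>0$. Take $m=\pm L_0r_+^\beta$. For a sufficiently small fixed $\rho$, both choices satisfy
$$
a_g(z)\le C\rho^{d-1}(z\wedge1)^{1+1/\beta}\le\varepsilon(z).
$$
They agree on $G$ and have opposite signs on the core. By (11), $\mathfrak M_n(\Pi(\varepsilon))\gtrsim\rho^{d+\beta}$ for every $n$. ∎

*Proof of Proposition 1.* Let $w=(u/L_0)^{1/\beta}$ and $\rho^{d-1}=cu^\theta$, with $c$ small. Since $\kappa\beta<d$, we have $w\le\rho/4$ for small $u$. Define $Q_1$ and $Q_0$ by
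$$
m^{(1)}=L_0(r+w)_+^\beta,\qquad m^{(0)}=L_0(w-|r|)_+^\beta-L_0(r-w)_+^\beta .
$$
These functions agree on $G=\{r\le0\}$, which proves the first claim.

Under $Q_1$,
$$
a_g(z)\le C\rho^{d-1}z^{1+1/\beta}\,\mathbf 1\{z>u\}\le z^{1+\kappa}.
$$
Under $Q_0$, the source incurs loss only on $\{0<r<w\}$, so $\mathcal E_{Q_0}(g)\le C\rho^{d-1}wu\le u^{1+\kappa}$.

On the core, the two functions have opposite signs and absolute values $\gtrsim\rho^\beta$. The two excess risks of any classifier therefore sum to at least a constant times $\rho^{d+\beta}\asymp u^p$. ∎

## Appendix D. Proof of Corollary 1

The ambiguity level satisfies (6), and $\kappa\beta\le d$ is equivalent to $p\le1+\kappa$. On $(0,1]$ we have $\psi(z)\gtrsim(z\vee\zeta)^\theta$, and $\psi(z)\asymp z^\theta$ for $z\ge\zeta$. Thus $\underline\psi(z)\gtrsim\zeta^\theta$, with equality up to constants for $z\ge\zeta$.

Put $u_0=\zeta\vee(h^\beta\zeta^\theta)^{1/(1+\theta)}$. Minimizing $(u\vee\zeta)^\theta+h^\beta\zeta^\theta/u$ over $u\ge\ell_h(D)^\beta$ gives
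$$
S_h(D)\gtrsim\big(\ell_h(D)^\beta\vee u_0\big)^\theta .
$$
If $D^\beta\ge\zeta$, the choice $u=\ell_h(D)^\beta\vee u_0$ is admissible and gives the reverse inequality. If $D^\beta<\zeta$, the choice $u=D^\beta$ gives
$$
\Phi\big(D,S_h(D)\big)\le2\varepsilon(D^\beta)\lesssim\zeta^{1+\kappa}\le u_0^p .
$$
Since $\sup_{h\le D\le1}\Phi(D,u_0^\theta)=u_0^p$, it follows that
$$
\mathcal R(h)\asymp u_0^p+\sup_{h\le D\le1}\Phi\big(D,\ell_h(D)^{\beta\theta}\big).
$$

Let $D_*$ solve $D^{d-1}=\ell_h(D)^{\beta\theta}$. Then $\ell_h(D_*)^\beta=h^{(2\beta+d)/(2+\kappa)}$, and $h\le D_*\le1$ because $\kappa\beta\le d$. The function in the last supremum decreases on $[D_*,1]$. On $[h,D_*]$ it is a multiple of
$$
D^{\,1+\beta-(d-1)(\kappa\beta-1)/(2\beta+1)} .
$$
Its maximum is therefore attained at $h$ or at $D_*$, and the sign of the exponent gives the criterion stated after the corollary. Evaluating at these two points yields
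$$
\mathcal R(h)\asymp h^{\beta(1+\kappa)}+h^{\frac{(2\beta+d)p}{2+\kappa}}+u_0^p .
$$
Theorem 3 gives the claimed rate.

For $\zeta=0$ we have $\underline\psi=0$. The default thresholds then satisfy $\Psi_b(u_D)\lesssim\ell_b(D)^{\beta\theta}$ and $\varepsilon(u_D)\lesssim b^{\beta(1+\kappa)}$. Theorem 2 and the calculation above show that they attain (2), and they do not depend on $\kappa$. ∎
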